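\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Op}{O_\prec}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Second order theory for score estimators\\ in the monotone single index model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model $Y=\psi_0(\alpha_0^TX)+\e$ with monotone link $\psi_0$, Balabdaoui and Groeneboom proved asymptotic normality of the simple score estimator of $\alpha_0$, a profile least squares estimator built on isotonic regression. We determine the accuracy of this normal approximation. Under additional regularity conditions the estimator has an explicit bias term of order $n^{-2/3}$, and unless this term vanishes the error of the approximation is of exact order $n^{-1/6}$. We then show that a jackknifed version, which needs no smoothing and has the same limit distribution, satisfies a Berry--Esseen bound over convex sets with the parametric rate $n^{-1/2}$, up to a logarithmic factor. The results hold in every fixed dimension and allow heteroscedastic and discrete responses.
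\end{abstract}

\section{Introduction}

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in\R^d\times\R$, $d\ge2$, which follows the monotone single index model
\[
Y=\psi_0(\alpha_0^TX)+\e,\qquad \E(\e|X)=0 .
\]
The nondecreasing link $\psi_0$ and the vector $\alpha_0$, a point of the unit sphere $\cS_{d-1}$, are both unknown. For a trial value $\alpha$, let $\hat\psi_{n,\alpha}$ be the nondecreasing least squares fit of the $Y_i$ on the $\alpha^TX_i$, and put
\[
\Phi_n(\alpha)=\sum_{i=1}^n\bigl\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\bigr\}X_i .
\]
This function takes finitely many values. The Simple Score Estimator (SSE) of Balabdaoui and Groeneboom \cite{BG} is a measurable minimizer $\hat\alpha_n$ of $\|\Phi_n(\alpha)\|^2$ over $\cS_{d-1}$. Their main result, Theorem 2 in \cite{BG}, is
\begin{equation}\label{clt}
\sqrt n(\hat\alpha_n-\alpha_0)\to_d N(0,\Omega),\qquad \Omega=A^-\Sigma A^- .
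\end{equation}
Here $A^-$ is the Moore--Penrose inverse of $A$ and, with $U=\alpha_0^TX$ and $\mu(u)=\E(X|U=u)$,
\[
A=\E\bigl[\psi_0'(U)\,\mathrm{Cov}(X|U)\bigr],\qquad
\Sigma=\E\bigl[\e^2\{X-\mu(U)\}\{X-\mu(U)\}^T\bigr].
\]
The same limit was obtained in \cite{BGH} for a zero crossing of the score, following work on current status regression in \cite{GH}.

In these papers the remainder is $o_p(n^{-1/2})$, and as far as we know no rate is available for (\ref{clt}). For kernel based averaged derivative estimators, Robinson \cite{Rob} and Nishiyama and Robinson \cite{NR} obtained the rate $n^{-1/2}$ for suitable bandwidths and kernel orders. Those estimators are $U$-statistics. The SSE is instead defined implicitly by a discontinuous function, which involves an estimator with cube root asymptotics. For the pointwise law of that estimator, the Berry--Esseen bound of \cite{HK} has order $n^{-1/3}$, up to a logarithm.

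The second order behavior of the SSE is governed by the following function.

\begin{definition}\label{def:gap}
The \emph{gap function} is
\[
G_{n,\alpha}(w)=\sum_{i=1}^n\bigl\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\bigr\}1\{\alpha^TX_i\le w\}.
\]
It is the vertical distance between the cumulative sum diagram and its greatest convex minorant.
\end{definition}

The score contains the term $-\int G_{n,\alpha}\,d\mu$. The gap is nonnegative and of order $n^{1/3}$, so this term does not average out. We show in Section \ref{sec:SSE} that it gives the SSE a bias $n^{-2/3}b$, with $b$ explicit, and that the error in (\ref{clt}) is of exact order $n^{-1/6}$ if $b\ne0$. For a known one-dimensional covariate, integrals of the gap were studied by Durot and Tocquet \cite{DT} and, for densities, by Kulikov and Lopuha\"a \cite{KL}. We use the tools of that literature: the switch relation of \cite{G85}, localization, and Brownian approximation.

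To do better we make two changes. Write $\Pi_\alpha=\Id-\alpha\alpha^T$. The first change, suggested by the Lagrange formulation in Section 4.2 of \cite{BGH}, is to drop the radial part of the score. The Tangential Score Estimator (TSE) $\tilde\alpha_n$ minimizes
\begin{equation}\label{TSE}
\|\Pi_{\hat\alpha_n}\Phi_n(\alpha)\|^2\quad\text{over}\quad
\{\alpha\in\cS_{d-1}:\|\alpha-\hat\alpha_n\|\le n^{-1/2}\}.
\end{equation}
The second change is a half-sample jackknife \cite{Que,SGO}, applied to the score. Let $\Phi_n^{(1)}$ and $\Phi_n^{(2)}$ be the scores computed from the first $\lfloor n/2\rfloor$ observations and from the remaining ones, each with its own isotonic fit. The Jackknifed Score Estimator (JSE) $\tilde\alpha_n^J$ minimizes (\ref{TSE}) with $\Phi_n$ replaced by
\begin{equation}\label{JSE}
\Phi_n^J=\frac{2^{2/3}\Phi_n-\Phi_n^{(1)}-\Phi_n^{(2)}}{2^{2/3}-1}.
\end{equation}
Neither estimator involves a bandwidth or an estimate of $\psi_0'$ or $\mu$. We prove in Section \ref{sec:JSE} that the JSE satisfies (\ref{clt}) with an error of at most $n^{-1/2}$ times a power of $\log n$. The three estimators are compared in Section \ref{sec:comp}. All proofs are in the Appendix.

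\section{General conditions and the gap function}\label{sec:cond}

Let $g$ be the density of $U$, let $I=[u_-,u_+]$ be its support, and let $h(u)=\min(u-u_-,u_+-u)$. Put $v(x)=\E(\e^2|X=x)$ and $\sigma^2(u)=\E(\e^2|U=u)$.

\begin{example}\label{ex1}
Let $d=2$, $\alpha_0=(1,0)^T$ and $\psi_0(u)=u$. Let $X$ be uniform on the parallelogram $\{(u,z):|u|+|z-u|\le1\}$, and let $\e$ be standard normal and independent of $X$. Then $g(u)=1-|u|$ and $\mu(u)=(u,u)^T$. The conditional mean of $X$ does not move parallel to $\alpha_0$, and this will be the source of the bias.
\end{example}

The following conditions are assumed throughout.
\begin{enumerate}
\item[(A1)] $X$ takes its values in a compact convex set $\X$ with nonempty interior, on which it has a strictly positive Lipschitz density.
\item[(A2)] $\psi_0'$ is strictly positive and Lipschitz on $I$.
\item[(A3)] $v$ is strictly positive and Lipschitz on $\X$, and $\sup_x\E(e^{c|\e|}|X=x)<\infty$ for some $c>0$.
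\item[(A4)] $\mu$ is Lipschitz, and $g\le Ch$ on $I$ for some $C$.
\end{enumerate}
Condition (A4) holds for the uniform distribution on an ellipsoid if $d\ge3$. It also holds for the uniform distribution on a polytope with no facet orthogonal to $\alpha_0$, since then $g$ is piecewise polynomial and vanishes at $u_\pm$, and $\mu$ is bounded, continuous and piecewise rational. Conditions (A2) and (A4) and the condition on $v$ are not required in \cite{BG}. On the other hand, we need not assume the monotonicity and identification conditions (A3), (A7) and (A8) of that paper.

We write $L=\log n$, and $c,C$ for positive constants that may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $\xi_n\prec a_n$, or $\xi_n=\Op(a_n)$, if there is a $c$ such that $\|\xi_n\|\le L^ca_n$ w.o.p. The notation is also used for deterministic quantities, and for families it is meant with uniform constants. A statement holds \emph{given the design} if it holds conditionally on $(X_1,\dots,X_n)$, uniformly over a set of designs of overwhelming probability.

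Choose orthonormal coordinates in which $\alpha_0$ is the first basis vector, and write $X=(U,Z)$ with $Z\in\R^k$, $k=d-1$. We identify $\alpha_0^\perp$ with $\R^k$; on this space $A$, $\Sigma$ and $\Omega$ are positive definite. Let $m(u)=\E(Z|U=u)$, and extend $m$ constantly and $\psi_0$ linearly outside $I$. For $\theta\in\R^k$ put
\[
\alpha(\theta)=\frac{(1,\theta)}{\sqrt{1+\|\theta\|^2}},\qquad U_i^\theta=U_i+\theta^TZ_i,\qquad
\tilde Z_i=Z_i-m(U_i),\qquad \zeta_i=Z_i-m(U_i^\theta).
\]
Let $\hat\psi_i$ and $r_i=Y_i-\hat\psi_i$ be the fitted values and residuals at $\alpha(\theta)$. Then
\begin{equation}\label{TR}
\Phi_n(\alpha(\theta))=\bigl(R(\theta)-\theta^TT(\theta),\,T(\theta)\bigr),\qquad
T(\theta)=\sum_ir_iZ_i,\quad R(\theta)=\sum_ir_iU_i^\theta .
\end{equation}
Suppressing $\theta$ in the notation, we define
\[
G(w)=\sum_{U_i^\theta\le w}r_i,\qquad \Gamma_a(w)=\sum_{U_i^\theta\le w}(Y_i-a),\qquad M(w)=\sum_{U_i^\theta\le w}\zeta_i,
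\]
and we let $V(a)$ be a minimizer of $\Gamma_a$. Up to a rescaling of its argument, $G$ is the function of Definition \ref{def:gap}.

\begin{lemma}\label{lem:id}
We have $G(w)=\min_a\max_{w'}\{\Gamma_a(w)-\Gamma_a(w')\}\ge0$ and $R(\theta)=-\int G$. Moreover,
\[
T(\theta)=\sum_i\{Y_i-\psi_0(U_i^\theta)\}\zeta_i+\int_\R\chi(u)\,du,
\]
where $\chi(u)=\psi_0'(u)\{M(V(\psi_0(u)))-M(u)\}-G(u)m'(u)$.
\end{lemma}

\section{The second order limit theory for the SSE}\label{sec:SSE}

Let $B$ be standard two-sided Brownian motion and let $\cZ$ be the minimizer of $B(x)+x^2$, which has Chernoff's distribution. Put $\kappa=2\,\E\cZ^2\approx0.527$ (see \cite{GW} for the numerical value) and
\begin{equation}\label{bias}
b=-\kappa\,A^-\int_I\Bigl\{\frac{2g(u)\sigma^4(u)}{\psi_0'(u)}\Bigr\}^{1/3}\mu'(u)\,du\ \in\alpha_0^\perp .
\end{equation}
Since the SSE is a minimizer over the whole sphere, we begin with a global statement.

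\begin{lemma}\label{lem:global}
For each $c$ there is a $c'$ such that, w.o.p., every $\alpha\in\cS_{d-1}$ with $\|\Phi_n(\alpha)\|\le L^c\sqrt n$ satisfies $\|\alpha-\alpha_0\|\le L^{c'}n^{-1/2}$.
\end{lemma}

Near $\alpha_0$ we can expand the score with an error which, apart from logarithms, is no larger than one of its terms. Let $S_n=\sum_i\e_i\tilde Z_i$.

\begin{lemma}\label{lem:exp}
Fix $c_1\ge0$ and let $\theta_n=L^{c_1}n^{-1/2}$. Given the design, we have, uniformly for $\|\theta\|,\|\theta'\|\le\theta_n$,
\begin{gather}
T(\theta)=S_n+n^{1/3}Ab-nA\theta+D(\theta)+\Op(1),\label{expT}\\
R(\theta)\prec n^{1/3},\qquad R(\theta)-R(\theta')\prec1+n^{1/3}\|\theta-\theta'\|^{1/2}.\label{expR}
\end{gather}
Here $D=\sum_jD_j$ is a sum of $O(n^{1/3})$ random fields on $\R^k$ with the following properties, given the design.
\begin{enumerate}
\item[(a)] Each $D_j(\theta)$ is centered and bounded by $L^c$. The field $D_j$ depends only on $(\e_i)_{i\in\cN_j}$, for an index set $\cN_j$ of size $\Op(n^{2/3})$. An interval of length $n^{-1/3}$ meets $\{U_i:i\in\cN_j\}$ for only $\Op(1)$ values of $j$.
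\item[(b)] Simultaneously for all $\theta,\theta'$, we have $D(\theta)\prec n^{1/6}$ and $D(\theta)-D(\theta')\prec1+(n\|\theta-\theta'\|)^{1/4}$.
\item[(c)] $\E\{D(\theta)S_n^T\}\prec\sqrt n$, uniformly in $\theta$.
\end{enumerate}
\end{lemma}

The limit in (\ref{clt}) is concentrated on $\alpha_0^\perp$. For an estimator $\bar\alpha_n$ and $a\in\alpha_0^\perp$ we therefore measure the approximation error by
\[
d_n(\bar\alpha_n,a)=\sup_{\mathcal C}\Bigl|\P\bigl\{\sqrt n\,\Pi_{\alpha_0}(\bar\alpha_n-\alpha_0)\in\mathcal C\bigr\}-N(a,\Omega)(\mathcal C)\Bigr|,
\]
where $\mathcal C$ runs through the convex Borel subsets of $\alpha_0^\perp$.

\begin{theorem}[Second order expansion of the SSE]\label{th1}
Under (A1) to (A4),
\begin{equation}\label{bahadur}
\hat\alpha_n-\alpha_0=\frac1n\sum_{i=1}^n\e_iA^-\{X_i-\mu(U_i)\}+n^{-2/3}b+\Op(n^{-5/6}).
\end{equation}
Furthermore, $d_n(\hat\alpha_n,n^{-1/6}b)\prec n^{-1/3}$, and
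\begin{equation}\label{exact}
\lim_{n\to\infty}n^{1/6}d_n(\hat\alpha_n,0)=\Bigl(\frac{b^T\Omega^-b}{2\pi}\Bigr)^{1/2}.
\end{equation}
\end{theorem}

\begin{example}[Continuation of Example \ref{ex1}]
On $\alpha_0^\perp=\R$ we have $A=\Sigma=\frac13\int_{-1}^1(1-|u|)^3du=\frac16$, so $\Omega=6$, and
\[
b=-6\kappa\int_{-1}^1\{2(1-|u|)\}^{1/3}du=-9\cdot2^{1/3}\kappa\approx-5.98 .
\]
The bias term amounts to $2.44\,n^{-1/6}$ asymptotic standard deviations. This is $0.59$ for $n=5000$ and still $0.24$ for $n=10^6$. The limit in (\ref{exact}) is about $0.97$.
\end{example}

\begin{remark}
Since $\hat\alpha_n$ is bounded, (\ref{bahadur}) implies $n^{2/3}(\E\hat\alpha_n-\alpha_0)\to b$. If $X$ is uniform on an ellipsoid, $d\ge3$, then $\mu'$ is a constant multiple of $\mathrm{Cov}(X)\alpha_0$. In that case $b=0$ if and only if $\alpha_0$ is an eigenvector of $\mathrm{Cov}(X)$.
\end{remark}

\section{The limit theory for the TSE and JSE}\label{sec:JSE}

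The field $D$ moves the standardized root of (\ref{expT}) by $\Op(n^{-1/3})$. Treating it as a remainder therefore gives only the rate $n^{-1/3}$. The next lemma shows that its effect on the \emph{distribution} of the root is much smaller, although $D$ is discontinuous, depends on $S_n$, and is evaluated at a random point.

\begin{lemma}\label{lem:BE}
Let $D$ be any sum of $O(n^{1/3})$ random fields with properties (a) to (c) of Lemma \ref{lem:exp}, and fix $a\in\R^k$. If the random vector $\tilde\theta$ satisfies
\begin{equation}\label{root}
S_n+n^{1/3}Aa-nA\tilde\theta+D(\tilde\theta)\prec1,
\end{equation}
then $\P(\sqrt n\,\tilde\theta\in\mathcal C)-N(n^{-1/6}a,\Omega)(\mathcal C)\prec n^{-1/2}$, uniformly over convex Borel sets $\mathcal C$.
\end{lemma}

This leads to our main result.

\begin{theorem}[Berry--Esseen bounds for the TSE and JSE]\label{th2}
Under (A1) to (A4) there is a constant $c$ such that, for all large $n$,
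\[
d_n(\tilde\alpha_n,n^{-1/6}b)\le\frac{(\log n)^c}{\sqrt n}
\qquad\text{and}\qquad
d_n(\tilde\alpha_n^J,0)\le\frac{(\log n)^c}{\sqrt n}.
\]
\end{theorem}

\begin{remark}
The radius in (\ref{TSE}) only serves to select the right root of the tangential score. The proof works for every radius $n^{-p}$ with $1/2\le p<2/3$.
\end{remark}

\section{Comparison of the estimators}\label{sec:comp}

The three estimators have the same limit distribution $N(0,\Omega)$. For $b\ne0$ their approximation errors are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & shift $a_n$ & $d_n(\cdot,0)$ & $d_n(\cdot,a_n)$\\
\hline
SSE & $n^{-1/6}b$ & exact order $n^{-1/6}$ & $\Op(n^{-1/3})$\\
TSE & $n^{-1/6}b$ & exact order $n^{-1/6}$ & $\Op(n^{-1/2})$\\
JSE & $0$ & $\Op(n^{-1/2})$ & $\Op(n^{-1/2})$\\
\hline
\end{tabular}
\end{center}
In both simulation models of \cite{BG} the covariate is uniform on the unit square and $\alpha_0$ points along the diagonal. Then $\mu(u)=u\alpha_0$, so $b=0$, and the bias term cannot be seen in those simulations. The binomial-logistic model of \cite{BG} satisfies (A1) to (A4). The cubic model does not, because $\psi_0'$ vanishes at an endpoint of $I$.

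\section{Concluding remarks}

The normal approximation for the SSE can be as slow as $n^{-1/6}$. The cause is a deterministic shift, and the JSE, which uses three isotonic regressions instead of one, recovers the classical Berry--Esseen rate up to a logarithmic factor.

We have not tried to optimize the power of the logarithm, and we do not treat studentized statistics. We also do not know whether the bound $n^{-1/3}$ for the recentered SSE can be improved. The obstacle in our proof is the radial part of the criterion.

\appendix
\section{Proofs}

\subsection{Auxiliary results}

We use two Gaussian approximation theorems; both are also stated in \cite{Z02}. Let $\xi_1,\dots,\xi_N$ be independent and centered, with $\E|\xi_i|^3e^{|\xi_i|/\tau}\le\tau\E\xi_i^2$.
\begin{enumerate}
\item[(S)] (Sakhanenko \cite{Sak}) The $\xi_i$ can be coupled with independent centered normal variables $\xi_i'$ with the same variances so that, for an absolute constant $c$,
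\[
\E\exp\Bigl\{\frac c\tau\max_j\Bigl|\sum_{i\le j}(\xi_i-\xi_i')\Bigr|\Bigr\}\le1+\frac1\tau\Bigl(\sum_i\E\xi_i^2\Bigr)^{1/2}.
\]
\item[(Z)] (Zaitsev \cite{Z87}, with the Strassen--Dudley theorem) Let $z_i\in\R^k$, $\|z_i\|\le1$, and $x>0$. Then $\sum\xi_iz_i$ can be coupled with a centered normal vector with the same covariance so that their distance exceeds $x$ with probability at most $C_k\exp\{-x/(C_k\tau)\}$.
\end{enumerate}
By (A3), the errors satisfy the moment condition given the design, with a fixed $\tau$. Also $n^{-1}\sum v(X_i)\tilde Z_i\tilde Z_i^T=\Sigma+\Op(n^{-1/2})$. So (Z) gives, on an enlarged probability space,
\begin{equation}\label{lin}
n^{-1/2}A^{-1}S_n=\xi+\Op(n^{-1/2}),\qquad \xi\sim N(0,\Omega).
\end{equation}
We have $\|\xi\|\le L$ w.o.p., and a convex subset of a ball of radius $\Op(1)$ has surface area $\Op(1)$. Hence, uniformly over convex $\mathcal C$ and $\delta\ge1/n$,
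\begin{equation}\label{shell}
\P\{\mathrm{dist}(\xi,\partial\mathcal C)\le\delta\}\prec\delta .
\end{equation}

Let $\bar g(u)$ be the $k$-dimensional volume of $\{z:(u,z)\in\X\}$. Then $g\asymp\bar g$, and $\bar g^{1/k}$ is concave on $I$ by Brunn's theorem. For a function $f$ on $\X$, let $g_{\theta,f}$ be the density of the signed measure $J\mapsto\E[f(X)1\{U^\theta\in J\}]$.

\begin{lemma}\label{lem:geo}
There are $c,C$ such that, if $f$ is bounded by $1$ and $1$-Lipschitz, and $|w-u|+\|\theta\|\le ch(u)$, then
\[
|g_{\theta,f}(w)-g_{0,f}(u)|\le C\bar g(u)\,(|w-u|+\|\theta\|)/h(u).
\]
\end{lemma}

\begin{proof}
With $p_X$ the density of $X$, $g_{\theta,f}(w)$ is the integral of $(fp_X)(w-\theta^Tz,z)$ over those $z$ for which the argument lies in $\X$. Put $\delta=|w-u|+\|\theta\|\sup_\X\|x\|$. Let $\X$ contain the ball with center $x_0$ and radius $\rho$, and put $\X^\pm=x_0+(1\pm\delta/\rho)(\X-x_0)$. By convexity, $\X$ contains the $\delta$-neighborhood of $\X^-$, and $\X^+$ contains that of $\X$. So the domains of integration for $g_{\theta,f}(w)$ and $g_{0,f}(u)$ both lie between the sections of $\X^-$ and $\X^+$ at $u$. These sections have volume $(1\pm\delta/\rho)^k\bar g(u+O(\delta))$, which is $\bar g(u)\{1+O(\delta/h(u))\}$ by concavity. On the inner section the two integrands differ by $O(\delta)$.
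\end{proof}

\begin{lemma}\label{lem:noise}
Let $1/n\le\eta\le1$, and let $\nu$ be a measure on an interval $J_0$ of length $\Op(1)$ such that $\nu(J)-|J|\prec\eta|J|^{1/2}+\eta^2$ for all subintervals $J$. Then Gaussian white noises $B_\nu$ and $B$, with intensity $\nu$ and Lebesgue measure respectively, can be coupled so that $\sup_J|B_\nu(J)-B(J)|\prec\eta$.
\end{lemma}

\begin{proof}
Choose $\bar\eta=L^c\eta$ with $|\nu(J)-|J||\le\bar\eta|J|^{1/2}+\bar\eta^2$. Bisect $J_0$ as long as the pieces have length at least $100\bar\eta^2$. On these pieces $|\nu(J)/|J|-1|\le2\bar\eta|J|^{-1/2}\le1/5$. We use L\'evy's midpoint construction: $B_\nu(J_0)=\nu(J_0)^{1/2}\xi_0$ and, if $J$ has halves $J'$ and $J''$,
\[
B_\nu(J')=\frac{\nu(J')}{\nu(J)}B_\nu(J)+\Bigl\{\frac{\nu(J')\nu(J'')}{\nu(J)}\Bigr\}^{1/2}\xi_J .
\]
Construct $B$ in the same way from the same independent standard normal variables. The difference of the noises on a half of $J$ is then half their difference on $J$, plus $\Op(\eta)$. So it is $\Op(\eta)$ on every piece. An arbitrary interval is a union of $O(L)$ pieces and at most two subintervals of finest pieces. On such subintervals both noises are uniformly $\Op(\eta)$, by L\'evy's maximal inequality. The last remark also covers the case $|J_0|<100\bar\eta^2$.
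\end{proof}

\begin{lemma}\label{lem:BM}
(i) $\E\min_a\max_x\{2ax-B(x)-x^2\}=\kappa$.

(ii) Let $1/n\le\eta\prec1$, and let $\omega$ be the diameter of the set where $B(x)+x^2$ is within $\eta$ of its minimum. Then $\E\omega^{1/2}+\E\omega\prec\eta$.
\end{lemma}

\begin{proof}
(i) The maximum $\Lambda(a)$ is convex in $a$. Its derivative is twice the maximizer, and the maximizer is distributed as $a+\cZ$. Hence
\[
\E\{\Lambda(0)-\min\Lambda\}=\int_0^\infty2\E(a+\cZ)^-da+\int_{-\infty}^02\E(a+\cZ)^+da=\E\cZ^2 .
\]
It remains to use the identity $\E\Lambda(0)=3\E\cZ^2$; see \cite{G11,Jan}.

(ii) The set in question lies in $\{x:B(x)+x^2\le\eta\}$. For $y\ge1+\sqrt{2\eta}$, the latter set leaves $[-y,y]$ with probability at most $Ce^{-cy^3}$. This settles the case $\eta\ge1$. For $\eta<1$ it now suffices to prove that
\begin{equation}\label{twomin}
\P(\omega\ge y)\prec\eta y^{-1/2},\qquad0<y\le1,
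\end{equation}
and to integrate. Put $Q(x)=B(x)+x^2-B(-L)-L^2$. W.o.p.\ the set lies in $[-L,L]$, and $|Q|\le L^3$ on this interval. Suppose that $\omega\ge y$, and take $z\in\eta\mathbb Z$ with $\min Q+\eta\le z<\min Q+2\eta$. Let $\tau_1$ be the first time $\ge-L$, and $\tau_2$ the first time $\ge\tau_1+y$, at which $Q\le z$. Then $\tau_2\le L$. Moreover, $Q$ stays above $Q(\tau_1)-2\eta$ on $[\tau_1,\tau_1+y]$ and above $Q(\tau_2)-2\eta$ on $[\tau_2,\tau_2+1]$.

The drift of $Q$ on these intervals is at most $3L$. By the reflection formula, Brownian motion with drift $3L$ stays above $-2\eta$ for a time $y$ with probability at most $C\eta(y^{-1/2}+L)$. For fixed $z$, the strong Markov property at $\tau_1$ and $\tau_2$ thus bounds the probability by $CL^2\eta^2y^{-1/2}$. Summing over the $O(L^3/\eta)$ values of $z$ gives (\ref{twomin}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:id}}

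The fitted values are the slopes of the greatest convex minorant of the cumulative sum diagram \cite{RWD}. Writing the minorant as the maximum of its supporting lines gives the formula for $G$. The residuals sum to zero, so summation by parts gives
\begin{equation}\label{parts}
\sum_ir_if(U_i^\theta)=-\int Gf'
\end{equation}
for Lipschitz $f$. In particular $R=-\int G$ and $T=\sum r_i\zeta_i-\int Gm'$. If $a$ is not a fitted value, the switch relation says that $\hat\psi_i\le a$ if and only if $U_i^\theta\le V(a)$. Therefore
\[
\psi_0(U_i^\theta)-\hat\psi_i=\int\bigl[1\{U_i^\theta\le V(a)\}-1\{\psi_0(U_i^\theta)\le a\}\bigr]da .
\]
Multiply by $\zeta_i$, sum over $i$, and substitute $a=\psi_0(u)$. \qed

\subsection{Proof of Lemma \ref{lem:global}}

For $\xi\in\{1,\psi_0(U),\tilde Z\}$, the Vapnik--Chervonenkis inequality gives
\[
\sum_i\xi_i1_H(X_i)-n\E\,\xi1_H(X)\prec\sqrt n
\]
simultaneously for all half-spaces $H$. For $\xi=\e$ this follows from Bernstein's inequality given the design, because half-spaces cut out polynomially many subsets. By integration we may replace $1_H(x)$ by $f(\alpha^Tx)$, simultaneously for all $\alpha$ and all $f$ with supremum norm and total variation $\Op(1)$. This covers $m$. It also covers $f$, $f^2$ and $\psi_0^{-1}\circ f$ for $f=\hat\psi_{n,\alpha}$, which we extend to a nondecreasing function bounded by $\max|Y_i|\prec1$.

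Let $\|\Phi_n(\alpha)\|\le L^c\sqrt n$, and let $\hat\psi_i$ and $r_i$ be the fitted values and residuals at $\alpha$. We first use a device from the analysis of the Isotron algorithm \cite{KS,KKKS}. The residuals sum to zero on each level set of the fit, so
\[
\alpha_0^T\Phi_n(\alpha)=\sum_ir_i\{U_i-\psi_0^{-1}(\hat\psi_i)\}\ge c\sum_i\{\psi_0(U_i)-\hat\psi_i\}^2-\Op(\sqrt n).
\]
Consequently,
\begin{equation}\label{L2}
\sum_i\{\psi_0(U_i)-\hat\psi_i\}^2\prec\sqrt n,\qquad
\int_\X\{f(\alpha^Tx)-\psi_0(\alpha_0^Tx)\}^2dx\prec n^{-1/2}.
\end{equation}
For any sequence of pairs $(f,\alpha)$ with $f$ nondecreasing, convergence of this integral to zero forces $\alpha\to\alpha_0$. Otherwise, pass to a subsequence along which $\alpha\to\alpha_*\ne\alpha_0$ and the integrand tends to zero almost everywhere. Two points of convergence that are strictly and oppositely ordered by $\alpha_*$ and $\alpha_0$ give a contradiction. Monotonicity then gives $f\to\psi_0$ locally uniformly in the interior of $I$.

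So $\alpha=\alpha(\theta)$ with $\theta=o(1)$, uniformly over the $\alpha$ considered. Rescale the argument of $f$ so that $\hat\psi_i=f(U_i^\theta)$, and write
\[
T(\theta)=\sum_ir_im(U_i^\theta)+\sum_ir_i\{m(U_i)-m(U_i^\theta)\}+\sum_ir_i\tilde Z_i .
\]
By (\ref{parts}) and $G\ge0$, the first sum is bounded by $C|R(\theta)|\le C\|\Phi_n(\alpha)\|$. In the other sums put $r_i=\e_i+\psi_0(U_i)-\hat\psi_i$. By (\ref{L2}), the second sum is $\Op(\sqrt n)+o(n\|\theta\|)$. The third is $-n\E\{f(U^\theta)\tilde Z\}+\Op(\sqrt n)$, where $f$ and $\theta$ are held fixed in the expectation.

Let $Z'$ be a conditionally independent copy of $Z$ given $U$. Then
\[
\E\{f(U^\theta)\theta^T\tilde Z\}=\tfrac12\E\bigl[\{f(U+\theta^TZ)-f(U+\theta^TZ')\}\,\theta^T(Z-Z')\bigr].
\]
The integrand is nonnegative, so we may restrict $(U,Z)$ and $(U,Z')$ to a box $[u_0,u_3]\times Q\subset\X$, on which the joint density is bounded below. Fix $u_0<u_1<u_2<u_3$. For $x>x'$ close to zero,
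\[
\int_{u_0}^{u_3}\{f(u+x)-f(u+x')\}du\ge(x-x')\{f(u_2)-f(u_1)\}\ge c(x-x').
\]
So the expectation is at least $c\|\theta\|^2$. Since $T(\theta)\prec\sqrt n$, we get $n\|\theta\|^2\prec\sqrt n\|\theta\|$. \qed

\subsection{Proof of Lemma \ref{lem:exp}}

Let $\Theta_n$ be the set of points of $n^{-3}\mathbb Z^k$ with norm at most $\theta_n$. Until Step 7, $\theta$ and $\theta'$ belong to $\Theta_n$. Define
\[
\ell(u)=\{n\bar g(u)\}^{-1/3},\qquad\eta(u)=\ell(u)/h(u),\qquad I_n=\{u\in I:\eta(u)\le L^{-7}\}.
\]
Thus $\ell$ is the local scale of the isotonic fit, and $\eta$ will be the relative error of the Brownian approximation. The set $I_n$ is an interval, since $\bar gh^3$ is log-concave. For $u\in I_n$ let $\cW_u=[u-L^5\ell(u),u+L^5\ell(u)]$. Within distance $L^6\ell(u)$ of $u$, the functions $\bar g,h,\ell,\eta$ change by bounded factors, and the density of $U^\theta$ is comparable to $\bar g(u)$ by Lemma \ref{lem:geo}. Since $\bar g\ge ch^k$, we have $cn^{-1/3}\le\ell\le Cn^{-1/(k+3)}$ on $I_n$. In particular $\theta_n=o(\ell)$. On the union of the windows $\cW_u$ we have, using (A4) for the last inequality,
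\begin{equation}\label{scales}
\ell\le C\eta,\qquad\int\frac\eta\ell\,du=\int\frac{du}h\le CL,\qquad
\Bigl(\frac{\theta_n}{\ell h}\Bigr)^2\prec\frac{\bar g\ell}{h^2}\le C\eta .
\end{equation}

\paragraph{Step 1: the design.}
By Bernstein's inequality, a sum of bounded i.i.d.\ terms with total variance $s^2$ differs from its mean by $\Op(s+1)$. We apply this to several sums that depend only on the design. They are indexed by $\theta,\theta'$, by the endpoints of an interval, and by a level $a$ in a bounded set. Rounding endpoints and levels to multiples of $1/n$ changes these sums by $\Op(1)$. So only polynomially many sums are involved, and w.o.p.\ all the bounds hold simultaneously. We fix such a design.

Let $\#J$ be the number of $U_i^\theta$ in an interval $J$. Simultaneously for all $J$, w.o.p.,
\begin{equation}\label{runs}
\Bigl|\sum_{U_i^\theta\in J}\e_i\Bigr|\le L^2(\#J)^{1/2},\qquad\sum_{U_i^\theta\in J}\zeta_i\prec(\#J)^{1/2}.
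\end{equation}
The first bound is Bernstein's inequality given the design. For the second, Lemma \ref{lem:geo} shows that
\begin{equation}\label{drift}
\text{the density of $J\mapsto\E[\zeta1\{U^\theta\in J\}]$ is $O(\theta_n\bar g/h)$ on $\{h\ge C\theta_n\}$.}
\end{equation}
By (A4), $U^\theta$ falls outside this set with probability $O(\theta_n^2)$, and the integral of $\bar g/h^2$ over the set is $O(L)$. By the Cauchy--Schwarz inequality, the mean of the second sum in (\ref{runs}) is therefore $\Op(\{n\P(U^\theta\in J)\}^{1/2}+1)$. Its fluctuation has the same bound, and $n\P(U^\theta\in J)\prec\#J+1$. This proves (\ref{runs}).

\paragraph{Step 2: localization.}
Let $u\in I_n$, $\ell=\ell(u)$ and $|u'-u|\le L^4\ell$. On the event (\ref{runs}), every minimizer of $\Gamma_{\psi_0(u')}$ lies within $L^3\ell$ of $u'$. Indeed, for $w>u'+L^3\ell$, the interval $J=(u'+L^3\ell/2,w]$ has $\#J\ge cL^3\ell^{-2}$. The increment of $\Gamma_{\psi_0(u')}$ over $J$ is thus at least $cL^3\ell\,\#J-L^2(\#J)^{1/2}>0$. The left side is symmetric.

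The function $a\mapsto\max_w\{\Gamma_a(u)-\Gamma_a(w)\}$ is convex, with subgradient $\#(-\infty,V(a)]-\#(-\infty,u]$. It therefore attains its minimum between $\psi_0(u-L^4\ell)$ and $\psi_0(u+L^4\ell)$. Hence $G(u)$ equals
\[
G^\circ(u)=\min_{|u'-u|\le L^4\ell}\ \max_{w\in\cW_u}\{\Gamma_{\psi_0(u')}(u)-\Gamma_{\psi_0(u')}(w)\}.
\]
Also, for $V(\psi_0(u))$ we may take $V^\circ(u)$, the smallest minimizer of $\Gamma_{\psi_0(u)}$ on $\cW_u$. Define $\chi^\circ$ like $\chi$, using $G^\circ$ and $V^\circ$. Then $\chi^\circ(u)$ and $G^\circ(u)$ depend only on the errors with $U_i^\theta\in\cW_u$.

We next show that
\begin{equation}\label{ends}
\int_{\R\setminus I_n}(\|\chi\|+G)\,du\prec1 .
\end{equation}
By symmetry we consider the left end. Let $u_*=u_-+h_*$ be the left endpoint of $I_n$, so that $n\bar g(u_*)h_*^3=L^{21}$. By concavity, $\bar g\le C\bar g(u_*)$ on $[u_-,u_-+3h_*]$. Hence $\#(-\infty,u_*+h_*]\prec h_*^{-2}$. For $a\le a_*=\psi_0(u_*)$ we can take $V(a)\le V(a_*)\le u_*+h_*$. For $u\le u_*$, the bound $G(u)\le\Gamma_{a_*}(u)-\Gamma_{a_*}(V(a_*))$ and (\ref{runs}) now give $\|\chi(u)\|+G(u)\prec1/h_*$. This suffices on $[u_--h_*,u_*]$.

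If $u=u_--x$ with $x\ge h_*$, then $G(u)=M(u)=0$. The minimum of $\Gamma_{\psi_0(u)}$ is nonpositive, so the number $N$ of points up to its minimizer satisfies $cxN\le L^2N^{1/2}$. Hence $\chi(u)\prec1/x$, and $\chi(u)=0$ for $x>L^3$. This proves (\ref{ends}).

\paragraph{Step 3: Brownian approximation.}
To prove (c) we work under slightly tilted laws as well. Let $t$ be $0$ or $n^{-1/2}$ times a basis vector of $\R^k$. Under $\P_t$ the errors are independent given the design, and the law of $\e_i$ has density proportional to $\exp(t^T\tilde Z_i\e_i)$ with respect to its true law. The centered errors still satisfy the condition of (S). Moreover, $\mathrm{Var}_tY_i=v(X_i)+O(n^{-1/2})$ and
\[
\E_tY_i=\psi_0(U_i^\theta)+q(X_i)+O(\theta_n^2),\qquad q(X)=t^T\tilde Z\,v(X)-\psi_0'(U)\theta^TZ .
\]
The supremum norm and the Lipschitz constant of $q$ are $O(\theta_n)$. Put $\bar q(u)=\E\{q(X)|U=u\}$ and
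\[
\lambda(u)=\Bigl\{\frac{4\sigma^2(u)}{ng(u)\psi_0'(u)^2}\Bigr\}^{1/3}\asymp\ell,\qquad
\gamma(u)=\Bigl\{\frac{2ng(u)\sigma^4(u)}{\psi_0'(u)}\Bigr\}^{1/3}\asymp\frac1\ell .
\]
These satisfy $\gamma^2=ng\sigma^2\lambda$ and $\gamma=ng\psi_0'\lambda^2/2$.

Fix $u\in I_n$. Let $w\in\cW_u$ and $a=\psi_0(u')$ with $|u'-u|\le L^4\ell$. Then $\E_t\{\Gamma_a(w)-\Gamma_a(u)\}$ is a sum of $\Op(\ell^{-2})$ terms of size $\Op(\ell)$. By Step 1 it is within $\Op(1)$ of its average over designs. By Lemma \ref{lem:geo} and (A2), it is therefore equal to
\[
ng(u)\bigl[\tfrac12\psi_0'(u)(w-u)^2+\{\psi_0(u)+\bar q(u)-a\}(w-u)\bigr]+\Op(\eta/\ell).
\]
In the same way, the measure $\nu(J)=\gamma^{-2}\sum_i\mathrm{Var}_t(Y_i)1\{U_i^\theta\in u+\lambda J\}$ satisfies
\[
\nu(J)-|J|\prec\eta|J|+\ell|J|^{1/2}+\ell^2
\]
on the rescaled window. Apply (S) to the centered errors in the window, and then Lemma \ref{lem:noise}. This gives a Brownian motion $B$ such that, under $\P_t$ and uniformly in $w=u+\lambda x$ and $a$ as above,
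\begin{equation}\label{approx}
\frac{\Gamma_a(u+\lambda x)-\Gamma_a(u)}\gamma=B(x)+x^2-2a'x+\Op(\eta),\qquad
a'=\frac{a-\psi_0(u)-\bar q(u)}{\psi_0'(u)\lambda}.
\end{equation}
In particular $G^\circ(u)\prec1/\ell$. From now on we truncate $G^\circ(u)$, also inside $\chi^\circ$, at a level $L^c/\ell$ which w.o.p.\ is not reached under any $\P_t$. By Step 1,
\begin{equation}\label{holder}
\ell\,\|M(w)-M(w')\|\prec(|w-w'|/\ell)^{1/2}+\ell,\qquad w,w'\in\cW_u .
\end{equation}
So $G^\circ$ and $\chi^\circ$ are bounded by $L^c/\ell$ for all values of the errors. Exceptional events can thus be ignored in expectations.

\paragraph{Step 4: the means.}
In (\ref{approx}), the range of $a'$ extends to distance $\asymp L^4$ on both sides of zero, and that of $x$ to distance $\asymp L^5$. The minimizer of $B(x)+x^2-2a'x$ is monotone in $a'$ and distributed as $a'+\cZ$. So w.o.p.\ these restrictions do not affect the Brownian minimum and maximum. Lemma \ref{lem:BM}(i) gives
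\begin{equation}\label{meanG}
\E_tG^\circ(u)=\kappa\gamma(u)+\Op(\eta/\ell).
\end{equation}
For $a=\psi_0(u)$, the point $\{V^\circ(u)-u\}/\lambda$ minimizes the Brownian process in (\ref{approx}) up to $\Op(\eta)$. Put $\cZ_n=\cZ1\{|\cZ|\le L\}$ and $e(u)=-\bar q(u)/\psi_0'(u)=O(\theta_n)$. By Lemma \ref{lem:BM}(ii) and (\ref{holder}),
\[
\E_tM(V^\circ(u))=\E M\bigl(u+e(u)+\lambda(u)\cZ_n\bigr)+\Op(\eta/\ell).
\]
Integrating and using (\ref{scales}), we get
\begin{equation}\label{meanM}
\int_{I_n}\psi_0'(u)\,\E_t\{M(V^\circ(u))-M(u)\}\,du=\sum_i\zeta_if(U_i^\theta)+\Op(1),
\end{equation}
with the nonrandom function
\[
f(w)=\E\int_{I_n}\psi_0'(u)\bigl[1\{w\le u+e(u)+\lambda(u)\cZ_n\}-1\{w\le u\}\bigr]du .
\]
This function vanishes outside the union of the windows, and only $u$ with $|u-w|\le L^2\ell(w)$ contribute to it. We claim that $f\prec\ell\eta+\theta_n$. If this range of $u$ contains an endpoint of $I_n$, then $\eta(w)\asymp L^{-7}$, and the trivial bound $f\prec\ell$ suffices. Otherwise we replace $\psi_0'(u)$, $\lambda(u)$ and $e(u)$ by $\psi_0'(w)$, $\lambda(w)$ and $0$. By Lemma \ref{lem:geo}, $\lambda(u)-\lambda(w)\prec\ell\eta$, so this costs $\Op(\ell\eta+\theta_n)$. The integral becomes $\psi_0'(w)\lambda(w)\cZ_n$, which has mean zero by symmetry. This proves the claim.

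By (\ref{drift}) and (\ref{scales}), the mean and the variance over designs of $\sum\zeta_if(U_i^\theta)$ are bounded, up to powers of $L$, by
\[
n\theta_n\int\frac{\bar g}h(\ell\eta+\theta_n)\prec\int\frac{\theta_n}{\ell h}\,\frac\eta\ell+1\prec1
\qquad\text{and}\qquad
n\int\bar g(\ell^2\eta^2+\theta_n^2)\prec\int\frac{\eta^2}\ell+1\prec1 .
\]
So (\ref{meanM}) is $\Op(1)$, by Step 1. Further, $\int_{I\setminus I_n}\gamma\prec1$ by the bound on $\bar g$ in Step 2, and $\kappa\int_I\gamma m'=-n^{1/3}Ab$ by (\ref{bias}). With (\ref{meanG}) we conclude that
\begin{equation}\label{means}
\int_{I_n}\E_t\chi^\circ=n^{1/3}Ab+\Op(1),\qquad\int_{I_n}\E_tG^\circ=\kappa\int_I\gamma+\Op(1).
\end{equation}
The main terms depend neither on $\theta$ nor on $t$.

\paragraph{Step 5: dependence on $\theta$.}
Take $t=0$, let $\delta=\|\theta-\theta'\|$, and show the parameter as a subscript. For $w\in\cW_u$, the indicators $1\{U_i^\theta\le w\}$ and $1\{U_i^{\theta'}\le w\}$ differ for $\Op(\delta\ell^{-3}+1)$ indices. For these indices and for $a$ as in Step 3, $\psi_0(U_i)-a\prec\ell$. Since $\delta\le\ell$, Bernstein's inequality gives, uniformly in $w$ and $a$,
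\begin{equation}\label{modG}
\ell\,|\Gamma_{a,\theta}(w)-\Gamma_{a,\theta'}(w)|\prec(\delta/\ell)^{1/2}+\ell,
\quad\text{so}\quad
\ell\,|G^\circ_\theta(u)-G^\circ_{\theta'}(u)|\prec(\delta/\ell)^{1/2}+\ell .
\end{equation}
After rescaling, $V^\circ_\theta(u)$ and $V^\circ_{\theta'}(u)$ therefore both minimize the Brownian process coupled at $\theta$ up to $\Op((\delta/\ell)^{1/2}+\eta)$. Lemma \ref{lem:BM}(ii) gives
\[
\E|V^\circ_\theta(u)-V^\circ_{\theta'}(u)|/\ell\prec(\delta/\ell)^{1/2}+\eta .
\]
An increment of $M_\theta-M_{\theta'}$ inside $\cW_u$ is a sum of the type considered in Step 1. Its variance is $\Op(\delta\ell^{-3}+1)$, and by (\ref{drift}) its mean is $\Op(\theta_n/(\ell^2h))$. By (\ref{scales}), $\ell^2$ times its squared norm is $\Op(\delta/\ell+\eta)$. Combining these bounds with (\ref{holder}), we obtain
\begin{equation}\label{modchi}
\ell^2\,\E\|\chi^\circ_\theta(u)-\chi^\circ_{\theta'}(u)\|^2\prec(\delta/\ell)^{1/2}+\eta .
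\end{equation}

\paragraph{Step 6: the fields $D_j$.}
Partition $I_n$ into consecutive intervals $J_j$ with $1\le\int_{J_j}du/\ell\le2$. There are $O(n^{1/3})$ of them, and $|J_j|\asymp\ell$ on $J_j$. Put
\[
D_j(\theta)=\int_{J_j}(\chi^\circ_\theta-\E\chi^\circ_\theta)\,du,\qquad
\cN_j=\{i:\mathrm{dist}(U_i,J_j)\le2L^5\max\nolimits_{J_j}\ell\}.
\]
Then (a) holds, and $\cN_j\cap\cN_{j'}=\emptyset$ if $|j-j'|\ge CL^5$. So the $D_j$ fall into $O(L^5)$ classes of independent terms, and we can apply Bernstein's inequality in each class. This gives $D\prec n^{1/6}$. By (\ref{modchi}) and $\ell^{-3/2}\le C\sqrt n$,
\[
\sum_j\E\|D_j(\theta)-D_j(\theta')\|^2\prec\int_{I_n}\{(\delta/\ell)^{1/2}+\eta\}\frac{du}\ell\prec(n\delta)^{1/2}+1,
\]
and the second part of (b) follows. For the integrals of $G^\circ$, (\ref{modG}) bounds the corresponding sum by $\Op(\delta n^{2/3}+1)$. Together with (\ref{ends}) and (\ref{means}), this proves (\ref{expR}).

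Since $\zeta_i-\tilde Z_i=O(\theta_n)$, Taylor's formula and Bernstein's inequality give
\[
\sum_i\{Y_i-\psi_0(U_i^\theta)\}\zeta_i=S_n-\sum_i\psi_0'(U_i)\tilde Z_iZ_i^T\theta+\Op(1)=S_n-nA\theta+\Op(1).
\]
Now (\ref{expT}) follows from Lemma \ref{lem:id}, Step 2 and (\ref{means}). Here the truncation of $G^\circ$ is harmless: its effect on the integrals has expectation $O(n^{-p})$ for every $p$.

To prove (c), let $S^j=\sum_{i\in\cN_j}\e_i\tilde Z_i$. The likelihood ratio of $\P_t$ for the errors in $\cN_j$ is $e^{t^TS^j}/\E e^{t^TS^j}$. Since $\|t\|^2|\cN_j|\le1$, it equals $1+t^TS^j$ up to an error of $L_1$ norm $O(|\cN_j|/n)$. As $\sum_j|\cN_j|\prec n$, we get
\[
\E_tD(\theta)=\E\{D(\theta)S_n^T\}\,t+\Op(1).
\]
The left side is $\Op(1)$ by (\ref{means}). Taking $\|t\|=n^{-1/2}$ gives (c).

\paragraph{Step 7: general $\theta$.}
Extend $D_j$ to $\R^k$ by projecting $\theta$ on the ball of radius $\theta_n$ and then passing to a nearest point $\bar\theta\in\Theta_n$. This preserves (a) to (c). It remains to show that $\Phi_n(\alpha(\theta))-\Phi_n(\alpha(\bar\theta))\prec1$, simultaneously for all $\|\theta\|\le\theta_n$.

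Call two indices close if their values $U_i^{\bar\theta}$ differ by at most $Cn^{-3}$. If $2N$ indices have a close partner, then the close pairs contain a forest with $N$ edges. This has probability at most $(Cn^2n^{-3})^N$. So w.o.p., for every $\bar\theta$, at most $L$ indices have a close partner. All other observations have the same rank at $\theta$ as at $\bar\theta$.

List the responses in rank order and replace tied responses by their average, which does not change the fit. The two lists are then at $\ell_1$ distance $\Op(1)$. Isotonic regression preserves order and sums, so it is an $\ell_1$ contraction \cite{CT}: both fits lie between the fits of the coordinatewise minimum and maximum of the lists. Hence the two lists of fitted values are at $\ell_1$ distance $\Op(1)$, and the claim follows. \qed

\subsection{Proof of Theorem \ref{th1}}

Lemma \ref{lem:exp} at $\theta=0$ gives $\|\Phi_n(\hat\alpha_n)\|\le\|\Phi_n(\alpha_0)\|\prec\sqrt n$. By Lemma \ref{lem:global} we can choose $c_1\ge2$ such that, w.o.p., $\hat\alpha_n=\alpha(\hat\theta)$ with $\|\hat\theta\|\le\theta_n/2$. Apply Lemma \ref{lem:exp} with this $c_1$.

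By (b), averaging $D$ over balls of radius $1/n$ gives a bounded continuous field within $\Op(1)$ of $D$. Brouwer's theorem thus yields a $\theta^*$ satisfying (\ref{root}) with $a=b$. We have
\begin{equation}\label{star}
\theta^*=n^{-1}A^{-1}S_n+n^{-2/3}b+\Op(n^{-5/6}).
\end{equation}
Since $\|S_n\|\le L\sqrt n$ w.o.p., it follows that $\|\theta^*\|\le\theta_n$ and $T(\theta^*)\prec1$.

By (\ref{TR}) and (\ref{expR}), $\|\Phi_n(\hat\alpha_n)\|\le\|\Phi_n(\alpha(\theta^*))\|\prec n^{1/3}$. So $T(\hat\theta)\prec n^{1/3}$, and (\ref{expT}) gives $\hat\theta-\theta^*\prec n^{-2/3}$. By (\ref{expR}) again, the first coordinates of $\Phi_n$ at these two points are $\Op(n^{1/3})$ and differ by $\Op(1)$. Using the minimizing property a second time, we find
\[
\|T(\hat\theta)\|^2\le\|T(\theta^*)\|^2+\Op(n^{1/3}).
\]
Hence $T(\hat\theta)\prec n^{1/6}$, and by (\ref{expT}) the expansion (\ref{star}) also holds for $\hat\theta$. Since $\alpha(\theta)-\alpha_0=(0,\theta)+O(\|\theta\|^2)$, this proves (\ref{bahadur}).

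The bound on $d_n(\hat\alpha_n,n^{-1/6}b)$ follows from (\ref{bahadur}), (\ref{lin}) and (\ref{shell}). The total variation distance between $N(n^{-1/6}b,\Omega)$ and $N(0,\Omega)$ is attained on a half-space and equals $n^{-1/6}\{b^T\Omega^-b/(2\pi)\}^{1/2}+O(n^{-1/2})$. This gives (\ref{exact}). \qed

\subsection{Proof of Lemma \ref{lem:BE}}

We argue given the design. The idea is to set aside a thin slab of observations, which provides Gaussian smoothing and hardly affects $D$, and then to switch $D$ on gradually, from coarse to fine scales.

\paragraph{Step 1: a Gaussian component.}
Let $\cN_0$ consist of the indices with $U_i$ in the interval of length $n^{-1/3}$ centered at the midpoint of $I$. Discard the $\Op(1)$ fields $D_j$ for which $\cN_j$ meets $\cN_0$. This preserves (a) to (c) and (\ref{root}). Put
\[
\Delta_j(y)=n^{-1/2}A^{-1}D_j(y/\sqrt n),\qquad\Delta=\sum_j\Delta_j,\qquad W=n^{-1/2}A^{-1}S_n+n^{-1/6}a .
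\]
Then $\tilde y=\sqrt n\,\tilde\theta$ satisfies $\tilde y-\Delta(\tilde y)=W+\Op(n^{-1/2})$. Let $W'$ be $W$ without the terms $i\in\cN_0$. By (Z),
\[
W=W'+W^*+\Op(n^{-1/2}),
\]
where $W^*$ is centered normal and independent of $(W',\Delta)$. W.o.p.\ the design is such that $\sum_{i\in\cN_0}v(X_i)\tilde Z_i\tilde Z_i^T$ has eigenvalues $\asymp n^{2/3}$. The covariance of $W^*$ then has eigenvalues $\asymp n^{-1/3}$. Let $\varphi$ and $\varphi_2$ be the densities of $W^*$ and $\sqrt2\,W^*$. For $\|z\|\le n^{-1/6}$,
\begin{equation}\label{shift}
|\varphi(y+z)-\varphi(y)|\le Cn^{1/6}\|z\|\varphi_2(y),\qquad\varphi(y+z)\le C\varphi_2(y).
\end{equation}

Let $W_j=n^{-1/2}A^{-1}\sum_{i\in\cN_j}\e_i\tilde Z_i$. Let $p$, $p_j$ and $\bar p$ be the densities of $W'+W^*$, $W'-W_j+W^*$ and $W'+\sqrt2\,W^*$. These densities and their derivatives up to order three are uniformly bounded. Indeed, only $o(n)$ terms have been removed from $S_n$, so by (A3) the characteristic functions are bounded by $e^{-c\|t\|^2}$ for $\|t\|\le c\sqrt n$. For larger $t$ the Gaussian factor bounds them by $\exp(-cn^{-1/3}\|t\|^2)$.

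\paragraph{Step 2: smoothing the field.}
By (b) we can choose $\epsilon=L^cn^{-1/2}$ such that, w.o.p., for all $y$ and $y'$,
\[
\|\Delta(y)\|\le\epsilon n^{1/6},\qquad\|\Delta(y)-\Delta(y')\|\le\epsilon+\epsilon^{3/4}\|y-y'\|^{1/4}.
\]
Call this event $\mathcal E$; it is independent of $W^*$. Let $K$ be a smooth probability density supported in the unit ball, and let $\Delta^\rho$ be the convolution of $\Delta$ with $K_\rho=\rho^{-k}K(\cdot/\rho)$. The derivatives of $K_\rho$ in $y$ and in $\rho$ have integral zero and $L_1$ norm $O(1/\rho)$. So on $\mathcal E$, for $\rho\ge\epsilon$,
\[
\|\nabla\Delta^\rho\|_\infty+\|\partial_\rho\Delta^\rho\|_\infty\le C(\epsilon/\rho)^{3/4}.
\]
Take $\rho_0=C_0\epsilon$, with $C_0$ so large that this bound is at most $1/2$ for $\rho\ge\rho_0$. Then $\|\Delta^{\rho_0}-\Delta\|_\infty\le C\epsilon$, and $y\mapsto y-\Delta^{\rho_0}(y)$ is a diffeomorphism with $2$-Lipschitz inverse. Therefore
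\begin{equation}\label{yhat}
\tilde y=\hat y+\Op(n^{-1/2}),\qquad\text{where}\quad\hat y-\Delta^{\rho_0}(\hat y)=W'+W^* .
\end{equation}
Outside $\mathcal E$ we put $\hat y=W'+W^*$.

\paragraph{Step 3: interpolation.}
Join $0$ to $\Delta^{\rho_0}$ by the path $H_s=s\Delta^1$ for $0\le s\le1$ and $H_s=\Delta^{2-s}$ for $1\le s\le2-\rho_0$. On $\mathcal E$ we have $\|\nabla H_s\|_\infty\le1/2$ and $\|H_s\|_\infty\prec n^{-1/3}$. Moreover,
\begin{equation}\label{cost}
\int\|\partial_sH_s\|_\infty\bigl(\|\nabla H_s\|_\infty+n^{1/6}\|H_s\|_\infty\bigr)ds
\prec n^{-1/2}+\int_{\rho_0}^1\Bigl\{\Bigl(\frac\epsilon\rho\Bigr)^{3/2}+n^{-1/6}\Bigl(\frac\epsilon\rho\Bigr)^{3/4}\Bigr\}d\rho\prec n^{-1/2}.
\end{equation}
Let $y_s$ solve $y-H_s(y)=W'+W^*$. Let $\phi:\R^k\to[0,1]$ be smooth and compactly supported, with $\int\|\nabla\phi\|\prec1$. Write $\E^*$ for expectation over $W^*$ alone. Implicit differentiation and a change of variables give
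\[
\frac d{ds}\E^*\phi(y_s)=\int\nabla\phi^T(\Id-\nabla H_s)^{-1}\partial_sH_s\ \varphi(y-H_s(y)-W')\det(\Id-\nabla H_s)\,dy .
\]
The product of the inverse matrix and the determinant is $\Id+O(\|\nabla H_s\|_\infty)$. Integrating over $s$ and using (\ref{shift}) and (\ref{cost}), we obtain on $\mathcal E$
\begin{align}
\E^*\{\phi(\hat y)-\phi(W'+W^*)\}={}&\int\nabla\phi(y)^T\Delta^{\rho_0}(y)\varphi(y-W')\,dy\notag\\
&+O(L^cn^{-1/2})\int\|\nabla\phi(y)\|\varphi_2(y-W')\,dy .\label{linear}
\end{align}
Since $\E\varphi_2(y-W')=\bar p(y)\le C$, the last term has expectation $\Op(n^{-1/2})$.

\paragraph{Step 4: the linear term.}
The first term on the right of (\ref{linear}) is polynomially bounded, so we may drop the restriction to $\mathcal E$ in its expectation. In this term the field is evaluated at a nonrandom $y$. The variable $\Delta_j^{\rho_0}(y)$ is centered, bounded by $L^cn^{-1/2}$, and depends only on the errors in $\cN_j$. Also $\E\|W_j\|^2\prec n^{-1/3}$. Taylor's formula gives
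\begin{align*}
\E\{\Delta_j^{\rho_0}(y)\varphi(y-W')\}&=\E\{\Delta_j^{\rho_0}(y)p_j(y-W_j)\}\\
&=-\E\{\Delta_j^{\rho_0}(y)W^T\}\nabla p_j(y)+\Op(n^{-5/6}).
\end{align*}
Since $\nabla p(y)=\E\nabla p_j(y-W_j)=\nabla p_j(y)+\Op(n^{-1/3})$, we can replace $p_j$ by $p$ in the last line. Summing over the $O(n^{1/3})$ values of $j$ and using (c), we get
\[
\E\{\Delta^{\rho_0}(y)\varphi(y-W')\}=-\E\{\Delta^{\rho_0}(y)W^T\}\nabla p(y)+\Op(n^{-1/2})\prec n^{-1/2}.
\]
Thus
\begin{equation}\label{final}
\E\phi(\hat y)-\E\phi(W'+W^*)\prec n^{-1/2},
\end{equation}
given the design, and hence also unconditionally.

\paragraph{Step 5: convex sets.}
All vectors involved lie w.o.p.\ in the ball of radius $L^2$, so we may assume that $\mathcal C$ lies in this ball. Take the outer and inner parallel sets of $\mathcal C$ at distance $2\delta$, where $\delta=L^cn^{-1/2}$ and $c$ is large. Let $\phi^+$ and $\phi^-$ be the convolutions of their indicators with $K_\delta$. The parallel sets are convex, and $\int\|\nabla\phi^\pm\|$ is bounded by their surface area, which is $\Op(1)$. By (\ref{yhat}), w.o.p.
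\[
\phi^-(\hat y)\le1_{\mathcal C}(\tilde y)\le\phi^+(\hat y).
\]
By (\ref{final}), (\ref{lin}) and (\ref{shell}), both $\E\phi^+(\hat y)$ and $\E\phi^-(\hat y)$ are within $\Op(n^{-1/2})$ of $N(n^{-1/6}a,\Omega)(\mathcal C)$. \qed

\subsection{Proof of Theorem \ref{th2}}

Take $c_1$ and $\theta^*$ as in the proof of Theorem \ref{th1}. W.o.p.\ every point of the set in (\ref{TSE}) is of the form $\alpha(\theta)$ with $\|\theta\|\le\theta_n$. On this set $\Phi_n\prec\sqrt n$ by Lemma \ref{lem:exp}. Since $\Pi_{\hat\alpha_n}-\Pi_{\alpha_0}\prec n^{-1/2}$, we have there
\[
\|\Pi_{\hat\alpha_n}\Phi_n(\alpha(\theta))\|=\|T(\theta)\|+\Op(1).
\]
The set contains $\alpha(\theta^*)$, because $\hat\theta-\theta^*\prec n^{-2/3}$. So the minimum in (\ref{TSE}) is $\Op(1)$, and $\tilde\alpha_n=\alpha(\tilde\theta)$ with $T(\tilde\theta)\prec1$. Moreover, $\Pi_{\alpha_0}(\tilde\alpha_n-\alpha_0)=\tilde\theta+\Op(n^{-3/2})$. By (\ref{expT}) and (b), this vector satisfies (\ref{root}) with $a=b$. Lemma \ref{lem:BE} gives the first bound.

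For the JSE, apply Lemma \ref{lem:exp} to the full sample and to both halves, and form the combination (\ref{JSE}). The terms $S_n$ and $nA\theta$ are additive over the halves, so they are reproduced. The bias terms cancel, because
\[
2^{2/3}n^{1/3}-\lfloor n/2\rfloor^{1/3}-\lceil n/2\rceil^{1/3}=O(n^{-2/3}).
\]
Hence the last $k$ coordinates of $\Phi_n^J(\alpha(\theta))$ equal
\[
S_n-nA\theta+D^J(\theta)+\Op(1),
\]
where $D^J$ is the corresponding combination of the three fields. Properties (a) and (b) carry over to $D^J$. So does (c), since the field of one half is independent of the errors in the other half. Brouwer's theorem again gives an approximate root, and by (\ref{bahadur}) it lies within $\Op(n^{-2/3})$ of $\hat\theta$. The argument for the TSE now applies with $a=0$ and gives the second bound. \qed

\end{document}
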